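\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\challenge}[1]{\begin{center}\fbox{\parbox{0.92\linewidth}{#1}}\end{center}}

\begin{document}

\title{Off-Grid Compressive Sensing with a Prior Support of Unknown Quality
and Application to Massive MIMO Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a sum of at most $\bar s$ complex sinusoids of length
$N$ when the decoder has a list of at most $\bar s$ prior frequencies of unknown
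quality. The frequencies lie on no grid and need no separation, and the
amplitudes are arbitrary. Suppose that $s_c$ frequencies lie within
$\rho_1/N,\dots,\rho_{s_c}/N$ of distinct prior frequencies, with $\rho_j\ge1$,
and that $k$ are new. We construct one semidefinite program, which uses none of
$s_c$, $\rho_j$ and $k$, that recovers all such signals from
$O\big(\bar s+\sum_j\log(e+\rho_j)+k\log(e+N/\bar s)\big)$ sub-Gaussian
measurements drawn independently of the prior. With high probability, recovery
is exact without noise, and otherwise the error is at most four times a known
noise bound. If $s_c+k=\bar s$ and both $\sum_j\lceil\rho_j\rceil$ and $k$ are
at most $N/2$, this order is necessary for stable recovery under the worst
prior, even when the quality is known. Finally, we consider massive MIMO with a
uniform linear array, Gaussian pilots, i.i.d.\ Gaussian path gains and a
per-path SNR above a constant. There a suitable prior can be computed from the
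pilots of $O(\log N)$ earlier frames, so that each path that has stayed within
one beamwidth during those frames costs only $O(1)$ pilots per frame.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) seeks a structured vector $x\in\C^N$ given
\begin{equation}\label{eq:model}
y=\Phi x+\mathbf e ,
\end{equation}
where $\Phi\in\C^{M\times N}$ has few rows and $\mathbf e$ is noise. If $x$ has
$\bar s$ nonzero coefficients in a known basis, stable recovery takes on the
order of $\bar s\log(N/\bar s)$ measurements \cite{FR}. The logarithm is the
price of locating the support.

When signals arrive in sequence, earlier frames suggest where the support is
\cite{VL,FMSY,VZ}. Rao and Lau \cite{RL} attached a \emph{quality} to such a
prior support, namely a number $s_c$ of indices guaranteed to be correct. They
gave a greedy algorithm that uses $s_c$, a more cautious one for the case where
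$s_c$ is wrong, and an application to pilot reduction in massive MIMO. Their
work raises a basic question: how many pilots does a prior of a given quality
save, and must the receiver know the quality? Their guarantees assume a
restricted isometry of order at least $\bar s$, so they retain the logarithm
even for a perfect prior. On a grid, weighted $\ell_1$ minimization removes it
for the correctly predicted indices \cite{MS}.

A physical channel, however, is a sum of sinusoids whose frequencies, the path
angles, are continuous. A path between two grid points leaks into all
coefficients \cite{CSPC}, and several paths may share one beam. A prior
frequency is also almost never exactly correct. Its quality is a matter of
distance, which a count of correct indices does not capture.

Existing off-grid theory does not settle the question. Guarantees for atomic
norm minimization assume separated frequencies \cite{TBSR,HS}. Mishra et al.\
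\cite{MCKX} showed how to put prior frequency information into that program.
Hankel matrix completion \cite{CC}, including its version with a prior signal
\cite{ZLC}, assumes incoherence and has logarithmic overhead. Cai, Qu, Xu and Ye
\cite{CQXY} need no separation and use $O(\bar s\log^2N)$ Gaussian projections
of a tapered copy of $x$, without a prior. The separation-free method of
\cite{CKPS} uses polynomially many samples in $\bar s$. Methods based on
subspaces attached to frequency bands \cite{DW,AKM} use a dimension that grows
with the desired precision.

In this paper we answer the question up to a constant factor. If $s_c$
frequencies are within $\rho_j/N$ of distinct prior frequencies, $k$ are new and
$s_c+k\le\bar s$, then
\begin{equation}\label{eq:main}
M=O\Big(\bar s+\sum_{j=1}^{s_c}\log(e+\rho_j)+k\log(e+N/\bar s)\Big)
\end{equation}
sub-Gaussian measurements suffice for a semidefinite program (SDP) that is not
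told the quality. In the range stated in the abstract, no stable scheme does
better for the worst prior. A prior accurate to a constant number of beamwidths
gives $M=O(\bar s)$, whatever the precision, dynamic range or spacing of the
paths. No prior gives $M=O(\bar s\log(e+N/\bar s))$, the same as on a grid. To
our knowledge, neither case was previously known for a stable polynomial-time
decoder without separation. There are three technical obstacles.
\begin{itemize}
\item \textbf{A lifting that loses no logarithm.} The usual Hankel matrix weights
the middle of $x$ about $N$ times more than its ends. We correct this by a
diagonal scaling that preserves rank.
\item \textbf{Drift without separation.} Nearby sinusoids can almost cancel, so
perturbing them one at a time gives no bound relative to the norm of their sum.
We prove a perturbation bound that depends on neither their number nor their
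spacing.
\item \textbf{Unknown quality.} One regularizer must charge each path the
logarithm of its own displacement. We obtain this from a nested family of
subspaces built from the prior.
\end{itemize}

Section II gives the model and Section III the algorithm. Section IV contains the
recovery guarantees and the converse. Section V treats model mismatch, and
Section VI the massive MIMO application. All proofs are in the Appendix.

\emph{Notations:} $(\cdot)^T$ and $(\cdot)^H$ denote transpose and conjugate
transpose, and $\langle X,Y\rangle=\operatorname{tr}(X^HY)$. We write
$\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius
norm and $\|\cdot\|_*$ for the nuclear norm. $P_\V$ is the orthogonal projector
onto $\V$, and $P^\perp=I-P$. Vectors are indexed from $0$, and logarithms are
natural unless a base is shown. Frequencies lie in $\mathbb R/\mathbb Z$, with
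wrap-around distance $|\theta-\theta'|$.

\section{System Model}

\subsection{Compressive Sensing Model}

In \eqref{eq:model}, the decoder knows a bound $\eta\ge\|\mathbf e\|$. We call
$\Phi$ \emph{sub-Gaussian} if its rows are $\phi_i^H/\sqrt M$, where the $\phi_i$
are independent and centered, and for every unit vector $v\in\C^N$,
\[
\E|\langle\phi_i,v\rangle|^2=1,\qquad
\E\exp\big(|\langle\phi_i,v\rangle|^2/\mu^2\big)\le2 .
\]
Independent Gaussian, $\pm1$ or random-phase entries qualify, with $\mu$ an
absolute constant. The constants $C,C_0,C_1$ below depend at most on $\mu$.

\subsection{Signal Sparsity Model}

Let $a(\theta)=N^{-1/2}(e^{2\pi\im\theta t})_{t=0}^{N-1}$. The \emph{beams}
$a_i=a(i/N)$, $i\in\mathbb Z/N\mathbb Z$, form an orthonormal basis.

\begin{definition}[Off-Grid Support]
A \emph{support} is a finite list $\Theta=(\theta_1,\dots,\theta_s)$ of
frequencies, with repetitions allowed. The space $\U_N(\Theta)\subseteq\C^N$ is
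spanned by the vectors $(t^pe^{2\pi\im\theta t})_{t=0}^{N-1}$, where $\theta$
occurs in $\Theta$ more than $p\ge0$ times.
\end{definition}

For distinct frequencies, $\U_N(\Theta)$ consists of all sums
$\sum_jc_ja(\theta_j)$. Repetitions describe limits of colliding paths.

\subsection{Prior Support Information}

The decoder has a list $\Theta_0=(\hat\theta_1,\dots,\hat\theta_{s_0})$, possibly
empty or with repetitions, and chooses an integer $\bar s\ge\max\{1,s_0\}$. Both
are fixed independently of $\Phi$. The natural choice of $\bar s$ is an upper
bound on the number of paths, but the guarantees hold for any choice.

\begin{definition}[Cost of a Support]\label{def:cost}
An \emph{assignment} $\alpha$ maps some of the indices $j\le s$ to indices
$\alpha(j)\le s_0$. Put
\[
\rho_j=\max\big\{N|\theta_j-\hat\theta_{\alpha(j)}|,\ |\alpha^{-1}(\alpha(j))|\big\}
\]
if $j$ is assigned, and $\rho_j=\infty$ otherwise. The \emph{cost} of $\Theta$ is
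\[
\cost(\Theta)=\bar s+\min_\alpha\sum_{j=1}^s\log\big(e+\min\{\rho_j,N/\bar s\}\big).
\]
\end{definition}

\begin{remark}[Interpretation of Definition \ref{def:cost}]
Under a one-to-one assignment, $\rho_j$ is the displacement of path $j$ in
beamwidths, or $1$ if that is larger. The cost is then at most the expression in
\eqref{eq:main}. The model of \cite{RL} with scalar chunks corresponds to
$\rho_j=1$ for $s_c$ paths. One prior frequency may also account for a cluster of
$r$ paths within $r$ beamwidths of it, at a cost of $\log(e+r)$ each.
\end{remark}

\challenge{Challenge 1: Recover every $x\in\U_N(\Theta)$ from $O(\cost(\Theta))$
measurements in polynomial time, knowing neither the cost nor the assignment.}

\section{Algorithm Design to Exploit a Prior Support of Unknown Quality}

Let $n=\lceil N/2\rceil$ and $D=\operatorname{diag}(d_0,\dots,d_{n-1})$, where
$d_p=(p+1)^{-1/4}$. For $x\in\C^N$, define the $n\times n$ scaled Hankel matrix
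and the reflected signal
\[
\Hk(x)_{pp'}=d_pd_{p'}x_{p+p'},\qquad x^\#_t=\overline{x_{N-1-t}} .
\]
For a power series $f(\zeta)=\sum_tf_t\zeta^t$, let $T(f)$ be the $n\times n$
lower triangular Toeplitz matrix with entries $f_{p-p'}$. Write
$\hat z_i=e^{2\pi\im\hat\theta_i}$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Prior-weighted Hankel minimization.
\smallskip\hrule\smallskip

\noindent\textbf{Input:} $y$, $\Phi$, $\eta$, $\Theta_0$, $\bar s$.
\textbf{Output:} $\hat x$.

\noindent\textbf{Step 1} (\emph{Initialization}): Set
$Q=\max\{1,\lceil\log_{32}(N/\bar s)\rceil\}$ and $\mathcal W_0=\{0\}$.

\noindent\textbf{Step 2} (\emph{Nested subspaces}): For $q=1,\dots,Q-1$, put
$r_q=1-2\pi4^q/N$ and do the following.
\begin{itemize}
\item \textbf{A} (\emph{Notch filter}): Form
\[
m_q(\zeta)=\prod_{i=1}^{s_0}
\left(\frac{r_q(1-\hat z_i\zeta)^2}{(1-r_q\hat z_i\zeta)^2}\right)^{2^q},
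\qquad K_q=D\,T(1-m_q)\,D^{-1}.
\]
\item \textbf{B} (\emph{Transients}): Let $\mathcal R_q$ consist of the vectors
of the first $n$ Taylor coefficients of
$f(\zeta)/\prod_i(1-r_q\hat z_i\zeta)^{2^{q+1}}$, over all polynomials $f$ of
degree less than $2^{q+1}s_0$.
\item \textbf{C} (\emph{Merge}): Let $\mathcal W_q$ be spanned by
$\mathcal W_{q-1}$, $D\mathcal R_q$ and the left singular vectors of $K_q$ whose
singular values exceed $2^{-q}$.
\end{itemize}

\noindent\textbf{Step 3} (\emph{Weights}): Let $P_q=P_{\mathcal W_q}$ for $q<Q$
and $P_q=I$ for $q\ge Q$. Set
\[
A=\sum_{q=1}^Q\sqrt q\,(P_q-P_{q-1}),\qquad
F(v)=\|A\Hk(v)\|_*+\|A\Hk(v^\#)\|_* .
\]

\noindent\textbf{Step 4} (\emph{Estimation}): Return any solution $\hat x$ of
\begin{equation}\label{eq:sdp}
\min_v F(v)\quad\text{subject to}\quad\|y-\Phi v\|\le\eta .
\end{equation}
\hrule\medskip

For $1\le q<Q$ we have $32^q\bar s<N$, so $0<r_q<1$ and the filters have order
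less than $N$. Steps 1--3 take $O(\log N)$ singular value decompositions and
polynomially many arithmetic operations. The function $F$ is a norm, and
\eqref{eq:sdp} is an SDP with matrices of order $O(N)$. We analyze its exact
solutions.

\begin{remark}[Interpretation of Algorithm 1]
The filter $m_q$ has notches about $4^q$ beams wide at the prior frequencies. It
nearly annihilates every signal whose frequencies have moved by at most $2^q$
beams, apart from a transient in $\mathcal R_q$. Such signals are therefore
close to $\mathcal W_q$, and $A$ gives them a squared weight of about $q$ or
less. They need not lie in $\mathcal W_q$: no proper subspace contains the
sinusoids of a whole interval of frequencies. Exact recovery comes from the low
rank of $A\Hk(x)$.

Hankel nuclear norms for this problem are due to \cite{CC,CQXY}. Weighting a
nuclear norm by a prior subspace is studied in \cite{EYW}. Hankel matrices with
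power weights are classical \cite{Peller}, and filters that reproduce sums of
exponentials are central to \cite{OHJN}.
\end{remark}

\section{Performance Analysis}

\challenge{Challenge 2: Bound the distortion of Algorithm 1 in terms of the cost,
and show that the number of measurements cannot be reduced in order.}

\subsection{Preliminaries}

Put $\V(\Theta)=D\,\U_n(\Theta)$ and $\Pi_\Theta=P_{\V(\Theta)}^T$. The matrix
$\Pi_\Theta$ is also an orthogonal projector.

\begin{lemma}[Lifting]\label{lem:lift}
For all $h\in\C^N$, $\|\Hk(h)\|_F\le\sqrt\pi\|h\|$. If $x\in\U_N(\Theta)$, then
$X=\Hk(x)$ and $X=\Hk(x^\#)$ both satisfy $X=P_{\V(\Theta)}X\Pi_\Theta$.
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The next lemma is the reason that no separation is needed.

\begin{lemma}[Drift]\label{lem:drift}
For every $q\ge1$:
\begin{enumerate}
\item[(i)] $\operatorname{rank}P_q\le14\cdot32^q\bar s$.
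\item[(ii)] Fix a support and an assignment, and let $\Theta'$ be a sublist on
which $\rho_j\le2^q$. Then $\|P_q^\perp v\|\le2^{1-q}\|v\|$ for all
$v\in\V(\Theta')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Define
$F_\Theta(h)=\|A\Hk(h)\Pi_\Theta^\perp\|_*+\|A\Hk(h^\#)\Pi_\Theta^\perp\|_*$.
It plays the role of a weighted $\ell_1$ norm outside the support.

\begin{lemma}[Growth of the Regularizer]\label{lem:growth}
With $\V=\V(\Theta)$,
\begin{equation}\label{eq:trace}
\max\{\|AP_\V\|_F,\ \|AP_{A\V}\|_F\}\le6\sqrt{\cost(\Theta)} .
\end{equation}
Moreover, for all $x\in\U_N(\Theta)$ and $h\in\C^N$,
\begin{equation}\label{eq:growth}
F(x+h)-F(x)\ge F_\Theta(h)-43\sqrt{\cost(\Theta)}\,\|h\| .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

For $b\ge\bar s$, the possible error directions will lie in
\[
\K_b=\big\{h:\ \|h\|\le1,\ F_\Theta(h)\le45\sqrt b
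\text{ for some }\Theta\text{ with }\cost(\Theta)\le b\big\}.
\]
The Gaussian width of $\K\subset\C^N$ is
$w(\K)=\E\sup_{h\in\K}\re\langle g,h\rangle$, where the real and imaginary parts
of the entries of $g$ are independent standard normal variables.

\begin{lemma}[Width]\label{lem:width}
$w(\K_b)\le C\sqrt b$ for an absolute constant $C$.
\end{lemma}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsection{Recovery Performance}

\begin{theorem}[Uniform Recovery]\label{thm:main}
Let $\Phi$ be sub-Gaussian, $b\ge\bar s$ and $M\ge C_0b$. With probability at
least $1-2e^{-b}$, the following holds simultaneously for all $\Theta$ with
$\cost(\Theta)\le b$, all $x\in\U_N(\Theta)$ and all $\|\mathbf e\|\le\eta$: the
output of Algorithm 1 satisfies
\[
\|\hat x-x\|\le4\eta .
\]
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

If the noise does not depend on $\Phi$, the penalized form of the program also
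averages it out.

\begin{theorem}[Distortion under Independent Noise]\label{thm:noise}
Let $\Phi$ be sub-Gaussian, $b\ge\bar s$ and $M\ge C_0b$. Let $\eta>0$, and let
$\mathbf e$ be independent of $\Phi$ with $\|\mathbf e\|\le\eta$. Replace
\eqref{eq:sdp} by
\begin{equation}\label{eq:pen}
\min_v\ \tfrac12\|y-\Phi v\|^2+\lambda F(v),\qquad\lambda=C_1\eta/\sqrt M .
\end{equation}
With probability at least $1-4e^{-b}$, for all $\Theta$ with $\cost(\Theta)\le b$
and all $x\in\U_N(\Theta)$,
\[
\|\hat x-x\|\le176\,C_1\,\eta\sqrt{b/M}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

\begin{remark}[Interpretation of Theorems \ref{thm:main} and \ref{thm:noise}]
Neither program depends on $b$, so each adapts to the actual quality of the
prior. Setting $\eta=0$ in Theorem \ref{thm:main} gives exact recovery. Under
white noise, least squares with $\bar s$ known frequencies has error of order
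$\eta\sqrt{\bar s/M}$. Theorem \ref{thm:noise} matches this order whenever
$\cost(\Theta)=O(\bar s)$.
\end{remark}

\subsection{A Matching Converse}

A scheme consists of a random $M\times N$ matrix $\Phi$, with $M\ge1$ and any
distribution, and a decoder. Call it \emph{$\kappa$-stable} on a class of signals
if, for each $x$ in the class and each $\xi\in\C^N$ with $\|\xi\|\le\eta$, it maps
$(\Phi,\Phi(x+\xi),\eta)$ to a point within $\kappa\eta$ of $x$ with probability
at least $3/4$. This notion does not depend on the scaling of $\Phi$.

For sub-Gaussian $\Phi$, Markov's inequality gives $\|\Phi\xi\|\le3\eta$ with
probability at least $8/9$. Hence for $b\ge3$ the scheme of Theorem
\ref{thm:main}, run with the bound $3\eta$, is $12$-stable on the signals of cost
at most $b$.

\begin{theorem}[Necessary Number of Measurements]\label{thm:conv}
Let $s_c+k=\bar s$, $k\le N/2$ and $\kappa\ge1$. Let
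$\rho_1,\dots,\rho_{s_c}\ge1$ satisfy $\sum_j\lceil\rho_j\rceil\le N/2$. There is
a prior $(\hat\theta_1,\dots,\hat\theta_{s_c})$ with the following property.
Consider the signals $\sum_{j\le\bar s}c_ja(\theta_j)$ with
$|\theta_j-\hat\theta_j|\le\rho_j/N$ for $j\le s_c$. Every scheme that is
$\kappa$-stable on this class has
\[
M\ge\frac{\bar s+\sum_j\log(e+\rho_j)+k\log(e+N/\bar s)}{20\log(1+64\kappa^2)} .
\]
This holds even if the matrix and the decoder depend on the prior, on $k$ and on
all $\rho_j$.
\end{theorem}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

\begin{remark}[Interpretation of Theorem \ref{thm:conv}]
In this range, knowing the quality saves at most a constant factor for the worst
prior. The proof uses only signals on the grid, so leaving the grid and dropping
separation also cost at most a constant factor. We make no optimality claim for
an individual prior whose uncertainty intervals overlap heavily.
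\end{remark}

\section{Robustness to Model Mismatch}

Algorithm 1 takes no quality parameter, so the mismatch studied in \cite{RL}
cannot occur. A useless prior costs nothing in order: every support with at most
$\bar s$ paths has $\cost(\Theta)\le2\bar s\log(e+N/\bar s)$, whatever $\Theta_0$
is. The remaining concern is the signal model itself.

\challenge{Challenge 3: Control the distortion when the signal also contains weak
or diffuse paths.}

\begin{theorem}[Distortion for Arbitrary Signals]\label{thm:mismatch}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least
$1-2e^{-b}$, the following holds for all $x\in\C^N$, all $\|\mathbf e\|\le\eta$,
all $\Theta$ with $\cost(\Theta)\le b$ and all $x_0\in\U_N(\Theta)$: the output of
Algorithm 1 satisfies
\[
\|\hat x-x\|\le\max\big\{4\eta,\ F(x-x_0)/\sqrt b\big\}.
\]
If $x-x_0=\int a(\theta)\,d\nu(\theta)$ for a complex measure $\nu$, then
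$F(x-x_0)\le4\sqrt Q\,\|\nu\|_{\mathrm{TV}}$.
\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\begin{remark}[Interpretation of Theorem \ref{thm:mismatch}]
With no prior and $b$ of order $\bar sQ$, the second term is
$O(\|\nu\|_{\mathrm{TV}}/\sqrt{\bar s})$. This is the usual $\ell_2/\ell_1$
guarantee of CS \cite{FR}, now for a continuous dictionary.
\end{remark}

\section{Application to Sparse Channel Estimation in Massive MIMO}

\subsection{System and Channel Model}

A base station with a uniform linear array of $N$ antennas sends $M$ pilot symbols
in each frame. After scaling, a receive antenna observes
\[
y_\tau=\Phi_\tau x_\tau+\mathbf e_\tau,\qquad
x_\tau=\sum_jc_{\tau j}\,a(\theta_{\tau j})
\]
in frame $\tau$. The entries of $\Phi_\tau$ are $\mathcal{CN}(0,1/M)$ and those of
$\mathbf e_\tau$ are $\mathcal{CN}(0,\sigma^2)$. As in \cite{RL}, the gains
$c_{\tau j}$ are $\mathcal{CN}(0,1)$. All these variables are independent, also
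across frames. The frequencies are arbitrary and deterministic, with at most $s$
in each frame. The receiver knows $s$ and $\sigma$. Several receive antennas can
be processed one by one with the same pilots.

Let frames $1,\dots,W$ precede the current frame, with $W$ odd. Call a set of
current paths \emph{persistent} if, in each of those frames, its members can be
matched to distinct paths whose frequencies differ from theirs by at most $1/N$.
Let $k$ be the number of current paths outside a largest persistent set.

\challenge{Challenge 4: Obtain a prior of low cost from the short pilots
themselves, although individual paths may be unresolvable.}

\subsection{Channel Recovery}

The receiver estimates how many paths lie near each beam. For each $i$ it computes
\begin{equation}\label{eq:count}
V_{\tau i}=\sum_{l=-1}^{1}|\langle\Phi_\tau a_{i+l},y_\tau\rangle|^2,\qquad
\hat n_i=\big\lfloor100\operatorname*{median}_{\tau\le W}V_{\tau i}\big\rfloor .
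\end{equation}
Such energy statistics are standard in joint support recovery \cite{DCS}. Let
$\Theta_0$ contain $\hat n_i$ copies of $i/N$, and set $\bar s=2400s$. If this
list is longer than $\bar s$, replace it by the empty list. The receiver then
solves \eqref{eq:pen} for the current frame with $\eta=\sigma\sqrt{2M}$.

\begin{theorem}[Channel Recovery Performance]\label{thm:mimo}
There are absolute constants $c,C>0$ such that the following holds. Put
$b_0=s+k\log(e+N/s)$. If $0<\sigma^2\le c$ and $M\ge Cb_0$, then the estimate of
the current channel satisfies
\[
\|\hat x-x\|^2\le C\sigma^2b_0
\]
with probability at least $1-2Ne^{-W/8}-e^{-b_0}$.
\end{theorem}
\begin{IEEEproof}See Appendix H.\end{IEEEproof}

\begin{remark}[Interpretation of Theorem \ref{thm:mimo}]
A sliding window of $W=O(\log N)$ frames suffices. No frame needs longer pilots
for initialization. Decoding errors cannot propagate, because \eqref{eq:count}
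uses no earlier estimate. If $k\log(e+N/s)=O(s)$, then $O(s)$ pilots per frame
give squared error $O(\sigma^2s)$, the order of least squares with known angles.
Note that $k$ counts changes over the whole window. We do not claim that this way
of building the prior is optimal.
\end{remark}

\section{Conclusions and Future Works}

For one-dimensional off-grid signals, a path costs the logarithm of its distance
from the prior in beamwidths, capped at the cost of a new path. One SDP attains
the sum of these costs without knowing them and without any separation, and
Theorem \ref{thm:conv} shows that the order is optimal in the worst case. The
constants have not been optimized and are large, and we report no simulations.
Lemma \ref{lem:drift} uses the factorization of polynomials in one variable, so
planar arrays require a new argument.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:lift}}

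The coefficient of $|h_t|^2$ in $\|\Hk(h)\|_F^2$ is at most
\[
\sum_{i=1}^{t+1}\frac1{\sqrt{i(t+2-i)}}
\le\int_0^{t+2}\frac{du}{\sqrt{u(t+2-u)}}=\pi ,
\]
because the integrand is convex.

For a polynomial $f$ and $|z|=1$, both shifting and the reflection $\#$ map
$f(t)z^t$ to a sequence of the same form, with the same $z$ and the same degree.
Thus $x^\#\in\U_N(\Theta)$, and the columns of $X$ lie in $\V(\Theta)$. Since
$X=X^T$, transposing $X=P_{\V(\Theta)}X$ gives $X=X\Pi_\Theta$.

\subsection*{B. Proof of Lemma \ref{lem:drift}}

If $q\ge Q$, then $P_q=I$ and $n\le N\le32^Q\bar s$, so both claims hold. If $q<Q$
and $s_0=0$, then $P_q=0$ and $\Theta'$ is empty. Assume from now on that $q<Q$
and $s_0\ge1$. Write $r=r_q$ and $S=2^qs_0$. We use the identity
\begin{equation}\label{eq:circle}
|1-r\omega|^2=(1-r)^2+r|1-\omega|^2\qquad(|\omega|=1).
\end{equation}

\emph{Part (i).} By \eqref{eq:circle}, $|m_q|\le1$ on the unit circle. Also
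$m_q(0)=r^S$. By Parseval's identity, the squared moduli of the Taylor
coefficients of $1-m_q$ sum to at most $2-2r^S\le2S(1-r)$. Since
$d_p/d_{p'}\le1$ for $p\ge p'$,
\[
\|K_q\|_F^2\le2nS(1-r)\le13\cdot8^qs_0 .
\]
Hence $K_q$ has at most $13\cdot32^qs_0$ singular values above $2^{-q}$. It follows
that
\[
\dim\mathcal W_q\le s_0\sum_{q'=1}^q\big(2^{q'+1}+13\cdot32^{q'}\big)
\le14\cdot32^q\bar s .
\]

\emph{Part (ii).} First, if $f$ is analytic near the closed unit disk and
$|f|\le\gamma$ on the circle, then
\begin{equation}\label{eq:causal}
\|DT(f)u\|\le\gamma\|Du\|\qquad(u\in\C^n).
\end{equation}
Indeed, causality and Parseval's identity give
$\sum_{p\le l}|(T(f)u)_p|^2\le\gamma^2\sum_{p\le l}|u_p|^2$ for each $l<n$.
Multiply by $d_l^2-d_{l+1}^2\ge0$, with $d_n=0$, and sum over $l$.

List each $\hat z_i$ exactly $2^q$ times, as $\omega_1,\dots,\omega_S$. Each prior
entry is assigned at most $2^q$ members of $\Theta'$. We can therefore place the
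numbers $e^{2\pi\im\theta}$, $\theta\in\Theta'$, in distinct positions of a list
$z_1,\dots,z_S$ so that
\[
\Delta_l:=|z_l-\omega_l|\le2\pi2^q/N .
\]
In unused positions put $z_l=\omega_l$. For $\beta\in\C$ define
\[
f_\beta(\zeta)=\prod_{l=1}^S
\frac{r\big[(1-\omega_l\zeta)^2+\beta\Delta_l^2\omega_l\zeta\big]}
{(1-r\omega_l\zeta)^2}.
\]
Then $f_0=m_q$. If $|\beta|\le4^q$, then $|\beta|\Delta_l^2\le(1-r)^2$. By
\eqref{eq:circle}, every factor then has modulus at most $1$ on $|\zeta|=1$. For
fixed $\zeta$ on the circle, $f_\beta(\zeta)-f_0(\zeta)$ is thus a polynomial in
$\beta$ that vanishes at $0$ and is bounded by $2$ on $|\beta|\le4^q$. The Schwarz
lemma gives
\begin{equation}\label{eq:schwarz}
|f_1(\zeta)-f_0(\zeta)|\le2\cdot4^{-q}\qquad(|\zeta|=1).
\end{equation}

Write $z_l=\omega_le^{\im\delta_l}$. Then $\Delta_l^2=2-2\cos\delta_l$, and
\[
(1-\omega_l\zeta)^2+\Delta_l^2\omega_l\zeta
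=(1-z_l\zeta)(1-\omega_le^{-\im\delta_l}\zeta).
\]
Let $v=Du$ with $u\in\U_n(\Theta')$. The entries of $u$ are the first $n$ Taylor
coefficients of a rational function with denominator
$\prod_{\theta\in\Theta'}(1-e^{2\pi\im\theta}\zeta)$ and a numerator of smaller
degree. The numerator of $f_1$ cancels this denominator, and the product has a
numerator of degree less than $2S$. Therefore $T(f_1)u\in\mathcal R_q$.

Now decompose
\[
v=K_qv+DT(f_1)u+DT(f_0-f_1)u .
\]
The middle term lies in $\mathcal W_q$, and $\|P_q^\perp K_q\|\le2^{-q}$ by
construction. Using \eqref{eq:causal} and \eqref{eq:schwarz} for the last term,
\[
\|P_q^\perp v\|\le(2^{-q}+2\cdot4^{-q})\|v\|\le2^{1-q}\|v\| .
\]

\subsection*{C. Proof of Lemma \ref{lem:growth}}

Take an optimal assignment and put
$\ell_j=\min\{Q,\max\{1,\lceil\log_2\rho_j\rceil\}\}$. Then
$\ell_j\le3\log(e+\min\{\rho_j,N/\bar s\})$, so $\sum_j\ell_j\le3\cost(\Theta)$.
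Order the paths so that $\ell_1\le\dots\le\ell_s$, and let
$\V_j=\V(\theta_1,\dots,\theta_j)$.

Let $v\in\V_j$ and $q\ge\ell_j$. If $q<Q$, the first $j$ paths all have
$\rho_i\le2^q$, and Lemma \ref{lem:drift} gives $\|P_q^\perp v\|\le2^{1-q}\|v\|$.
The same bound is trivial for $q\ge Q$. Hence
\[
\|A^2P_{\ell_j}^\perp v\|^2\le\sum_{q>\ell_j}q^2\|P_{q-1}^\perp v\|^2
\le\sum_{q\ge2}q^24^{2-q}\|v\|^2\le8\|v\|^2 .
\]
The matrix $A\succeq I$ commutes with $P_{\ell_j}$, and $A^2\preceq\ell_jI$ on the
range of $P_{\ell_j}$. Therefore
\begin{equation}\label{eq:two}
\|Av\|^2\le9\ell_j\|v\|^2,\qquad\|A^2v\|^2\le9\ell_j\|Av\|^2\qquad(v\in\V_j).
\end{equation}

The spaces $\V_j$ are nested, and their dimension grows by at most one at each
step. So $\V$ has an orthonormal basis whose vectors belong to $\V_j$ for distinct
indices $j$. Summing the first inequality of \eqref{eq:two} over this basis gives
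$\|AP_\V\|_F^2\le9\sum_j\ell_j\le27\,\cost(\Theta)$. The same argument for the
spaces $A\V_j$, with the second inequality, bounds $\|AP_{A\V}\|_F^2$. This proves
\eqref{eq:trace}.

Put $P=P_{A\V}$, $\Pi=\Pi_\Theta$, $X=\Hk(x)$ and $Z=\Hk(h)$. By Lemma
\ref{lem:lift}, $AX=PAX\Pi$. Every matrix $Y$ satisfies the pinching inequality
$\|Y\|_*\ge\|PY\Pi\|_*+\|P^\perp Y\Pi^\perp\|_*$. Thus
\begin{align*}
\|A(X+Z)\|_*&\ge\|AX+PAZ\Pi\|_*+\|P^\perp AZ\Pi^\perp\|_*\\
&\ge\|AX\|_*+\|AZ\Pi^\perp\|_*-2\|PAZ\|_* .
\end{align*}
Here $\|PAZ\|_*\le\|PA\|_F\|Z\|_F\le6\sqrt{\pi\cost(\Theta)}\,\|h\|$. Add the same
inequality for $x^\#$ and $h^\#$. Since $24\sqrt\pi<43$, this gives
\eqref{eq:growth}.

\subsection*{D. Proof of Lemma \ref{lem:width}}

Let $g_0,\dots,g_{n-1}$ be independent centered circular Gaussian variables with
$\E|g_t|^2\le2$. We bound $\sum_{t<n}\bar g_th_t$ for all $h$ and $\Theta$ at once.

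\emph{Step 1: a matrix representing $g$.} We embed dyadic Hankel blocks in
circulants. For each power of two $L\le n$, put
\[
I_L=\{0\le t<n:\ L\le t+1<2L\},\qquad J_L=\{0\le p<n:\ L/4\le p+1<2L\}.
\]
The sets $I_L$ partition $\{0,\dots,n-1\}$, and each $p$ belongs to at most three
sets $J_L$.

For $t\in I_L$, let $\nu_t$ be the sum of $d_pd_{p'}$ over the ordered pairs
$p,p'\in J_L$ with $p+p'=t$. There are at least $L/2$ such pairs. For $L\le2$, all
$t+1$ pairs qualify. For $L\ge4$, every $p$ with $L/4\le p+1\le3L/4$ gives one.
Each term is at least $(2L)^{-1/2}$, so $\nu_t^2\ge L/8$.

For $0\le l<4L$ define
\[
\psi_{L,l}(p)=\frac{\mathbf 1_{J_L}(p)}{\sqrt{4L}}\,e^{2\pi\im lp/(4L)},\qquad
\gamma_{L,l}=\sum_{t\in I_L}\frac{g_t}{\nu_t}\,e^{-2\pi\im lt/(4L)} .
\]
Let $\Psi$ have the columns $\psi_{L,l}$. Let
$\Gamma=\operatorname{diag}(\gamma_{L,l})$ and $G=\Psi\Gamma\Psi^T=G^T$. By
orthogonality of characters,
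$\Psi\Psi^H=\sum_L\operatorname{diag}(\mathbf 1_{J_L})\preceq3I$. Since $p+p'<4L$
for $p,p'\in J_L$, the same orthogonality gives
\[
G_{pp'}=\sum_{L:\ p,p'\in J_L,\ p+p'\in I_L}\frac{g_{p+p'}}{\nu_{p+p'}} .
\]
By the definition of $\nu_t$,
\begin{equation}\label{eq:rep}
\langle G,\Hk(h)\rangle=\sum_{t<n}\bar g_th_t .
\end{equation}
Each $\gamma_{L,l}$ is circular Gaussian with variance at most $2|I_L|\cdot8/L\le16$.
Its squared modulus is exponential, so for $u\ge0$,
\begin{equation}\label{eq:tail}
\E\big[|\gamma_{L,l}|^2\,\mathbf 1\{|\gamma_{L,l}|^2>u\}\big]
\le(u+16)e^{-u/16}\le32e^{-u/32}.
\end{equation}

\emph{Step 2: a splitting.} We claim that
\begin{equation}\label{eq:split}
\Psi\Gamma=AR+B,\qquad\|R\|\le192,\qquad\E\|B\|_F^2\le\bar s .
\end{equation}
Give each column index $(L,l)$ the least $j\ge0$ such that
$|\gamma_{L,l}|^2\le1024\cdot2^j$. Let $S_j$ be the coordinate projector onto the
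indices with label $j$. Put $E_i=P_{2^{i+1}-1}-P_{2^i-1}$ for $i\ge0$, and define
\[
B=\sum_{j\ge1}P_{2^j-1}\Psi\Gamma S_j,\qquad
R=\sum_{i\ge0}\sum_{j\ge0}A^{-1}E_{i+j}\Psi\Gamma S_j .
\]
Both sums have finitely many nonzero terms. Since $P_0=0$ and
$P_{2^j-1}+\sum_{i\ge0}E_{i+j}=I$, we have $\Psi\Gamma=AR+B$.

On the range of $E_{i+j}$ we have $A\succeq2^{(i+j)/2}I$. The $(i,j)$ term of $R$
therefore has norm at most $32\sqrt3\cdot2^{-i/2}$. For fixed $i$, these terms have
mutually orthogonal ranges and disjoint sets of nonzero columns, so their sum obeys
the same bound. Summing over $i$ gives $\|R\|\le32\sqrt3/(1-2^{-1/2})\le192$.

A column with label $j\ge1$ has $|\gamma_{L,l}|^2>512q$, where $q=2^j$. Also
$\|P_{q-1}\Psi\|_F^2\le3\operatorname{rank}P_{q-1}$, and $P_{q-1}$ does not depend
on $g$. By \eqref{eq:tail} and Lemma \ref{lem:drift}(i),
\[
\E\|B\|_F^2\le\sum_{q\ge2}32e^{-16q}\cdot42\cdot32^{q-1}\bar s\le\bar s .
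\]
This proves \eqref{eq:split}.

\emph{Step 3: the bound.} Let $\|h\|\le1$, $\cost(\Theta)\le b$, $Z=\Hk(h)$ and
$\Pi=\Pi_\Theta$. Write
$\langle G,Z\rangle=\langle G,Z\Pi^\perp\rangle+\langle G\Pi,Z\rangle$.
For the first term, use $G=(AR+B)\Psi^T$ to get
\[
|\langle G,Z\Pi^\perp\rangle|
\le192\sqrt3\,\|AZ\Pi^\perp\|_*+\sqrt{3\pi}\,\|B\|_F .
\]
For the second, use the transposed form $G=\Psi(R^TA^T+B^T)$. By \eqref{eq:trace},
$\|A^T\Pi\|_F=\|AP_{\V(\Theta)}\|_F\le6\sqrt b$. Hence
\[
|\langle G\Pi,Z\rangle|\le\sqrt{3\pi}\,\big(1152\sqrt b+\|B\|_F\big).
\]

Finally, for the Gaussian vector $g\in\C^N$ in the definition of the width,
\[
\re\langle g,h\rangle=\re\sum_{t<n}\bar g_th_t
+\re\sum_{t<N-n}\overline{g^\#_t}\,h^\#_t ,
\]
and $N-n\le n$. Apply \eqref{eq:rep} and the two bounds to each sum, padding the
second Gaussian vector with zeros. Call its remainder matrix $B'$. We obtain
\[
\re\langle g,h\rangle\le192\sqrt3\,F_\Theta(h)
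+2\sqrt{3\pi}\,\big(1152\sqrt b+\|B\|_F+\|B'\|_F\big).
\]
The matrices $B$ and $B'$ depend on neither $h$ nor $\Theta$. Take the supremum
over $\K_b$, then the expectation, and use $\bar s\le b$.

\subsection*{E. Proof of Theorems \ref{thm:main} and \ref{thm:mismatch}}

We use the matrix deviation inequality \cite{LMPV}, \cite[Sec.~9.1]{Ver}. Let a
real matrix $Y$ have $M$ independent isotropic sub-Gaussian rows, and let $\K$ be a
subset of the unit ball containing $0$. Then, with probability at least
$1-2e^{-u^2}$,
\[
\sup_{h\in\K}\big|\,\|Yh\|-\sqrt M\|h\|\,\big|\le C(w(\K)+u),
\]
where $C$ depends only on the sub-Gaussian constant.

Identify $\C^N$ with $\mathbb R^{2N}$. Take as rows of $Y$ the functionals
$h\mapsto\sqrt2\re(\omega_i\langle\phi_i,h\rangle)$, where the $\omega_i$ are
independent uniform phases. These rows are isotropic and sub-Gaussian, and
$\|Yh\|\le\sqrt{2M}\|\Phi h\|$. Take $u=\sqrt b$ and apply Lemma \ref{lem:width}.
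For $C_0$ large enough, with probability at least $1-2e^{-b}$,
\begin{equation}\label{eq:re}
\|\Phi h\|\ge\tfrac12\|h\|\quad\text{whenever }
F_\Theta(h)\le45\sqrt b\,\|h\|\text{ and }\cost(\Theta)\le b .
\end{equation}

Assume \eqref{eq:re}, and let $h=\hat x-x$. Since $x$ is feasible in
\eqref{eq:sdp}, we have $F(\hat x)\le F(x)$ and $\|\Phi h\|\le2\eta$. The triangle
inequality gives $F(x_0+h)\le F(x_0)+2F(x-x_0)$. By \eqref{eq:growth},
\[
F_\Theta(h)\le43\sqrt b\,\|h\|+2F(x-x_0).
\]
So either $\|h\|\le F(x-x_0)/\sqrt b$, or \eqref{eq:re} applies and
$\|h\|\le4\eta$. This proves the bound of Theorem \ref{thm:mismatch}. Taking
$x_0=x$ proves Theorem \ref{thm:main}.

The matrices $\Hk(a(\theta))$ and $\Hk(a(\theta)^\#)$ have rank one, and
$\|A\|\le\sqrt Q$. Lemma \ref{lem:lift} then gives
$F(a(\theta))\le2\sqrt{\pi Q}\le4\sqrt Q$. Integrating against $|\nu|$ proves the
last claim of Theorem \ref{thm:mismatch}.

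\subsection*{F. Proof of Theorem \ref{thm:noise}}

We use Talagrand's comparison inequality \cite[Sec.~8.6]{Ver}. Let $\xi$ be a real
random vector with $\|\langle\xi,h\rangle\|_{\psi_2}\le\|h\|$ for all $h$, and let
$\K$ be a subset of the unit ball containing $0$. Then
$\sup_{h\in\K}\langle\xi,h\rangle\le C(w(\K)+u)$ with probability at least
$1-2e^{-u^2}$.

Given $\mathbf e$, the variable $\re\langle\mathbf e,\Phi h\rangle$ is a sum of
independent centered sub-Gaussian terms. Its $\psi_2$ norm is at most
$C\eta\|h\|/\sqrt M$. By Lemma \ref{lem:width}, we can choose $C_1$ independently
of $b$ so that its supremum over $\K_b$ is at most $\lambda\sqrt b$ with
probability at least $1-2e^{-b}$. By homogeneity, on this event,
\[
\re\langle\mathbf e,\Phi h\rangle\le\lambda\big(\sqrt b\,\|h\|+F_\Theta(h)/45\big)
\]
for all $h$ and all $\Theta$ of cost at most $b$.

Assume also \eqref{eq:re}, and let $h=\hat x-x$. The subgradient condition for
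\eqref{eq:pen} gives
\[
\|\Phi h\|^2\le\re\langle\mathbf e,\Phi h\rangle+\lambda\big(F(x)-F(x+h)\big).
\]
Combining the last two displays with \eqref{eq:growth},
\[
\|\Phi h\|^2+\tfrac{44}{45}\lambda F_\Theta(h)\le44\lambda\sqrt b\,\|h\| .
\]
Hence $F_\Theta(h)\le45\sqrt b\,\|h\|$, and \eqref{eq:re} applies. Therefore
$\|h\|^2/4\le44\lambda\sqrt b\,\|h\|$, which is the claim.

\subsection*{G. Proof of Theorem \ref{thm:conv}}

We adapt the channel capacity argument of Price and Woodruff \cite{PW} to unequal
uncertainties. For $j\le s_c$, choose disjoint runs $\mathcal B_j$ of
$\lceil\rho_j\rceil$ consecutive beam indices. Let $\hat\theta_j$ be the frequency
of the first beam of run $j$. If $k>0$, choose $k$ further disjoint sets
$\mathcal B_j$, each of $\lfloor N/(2k)\rfloor$ unused indices. Put
$\ell_j=\log(4|\mathcal B_j|)$ and $H=\sum_j\ell_j\ge\bar s\log4$.

For $j\le s_c$ we have $\log(e+\rho_j)\le\ell_j$. For the other $j$ we have
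$4|\mathcal B_j|\ge\max\{4,N/k\}$, so $\log(e+N/\bar s)\le\frac32\ell_j$. The
numerator in the theorem is thus at most $\frac52H$. It suffices to show that
$M\Lambda\ge H/8$, where $\Lambda=\log(1+64\kappa^2)$.

Draw $x=\sum_j\sqrt{\ell_j}\,\omega_ja_{i_j}$, with the pairs $(i_j,\omega_j)$
independent and uniform on $\mathcal B_j\times\{\pm1,\pm\im\}$. Every such $x$ is in
the class. Fix a possible value $x'$ of $x$, and let $Y$ be the sum of $\ell_j$ over
the $j$ at which the pairs of $x$ and $x'$ agree. Then $\|x-x'\|^2\ge2(H-Y)$ and
$\E e^Y\le2^{\bar s}\le e^{H/2}$. Hence
\[
\Pr\{\|x-x'\|^2\le H/2\}\le\Pr\{Y\ge3H/4\}\le e^{-H/4}.
\]
So every ball of radius $\sqrt{H/8}$ contains $x$ with probability at most
$e^{-H/4}$.

Let $\Sigma=\E xx^H$, whose trace is $H$. Put $\epsilon=1/(64\kappa^2)$ and
$\eta^2=8\epsilon H$, and draw $\xi\sim\mathcal{CN}(0,\epsilon\Sigma)$
independently. Then $\|\xi\|\le\eta$ with probability at least $7/8$. The decoder
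therefore returns a point within $\kappa\eta=\sqrt{H/8}$ of $x$ with probability at
least $5/8$.

Fano's inequality, applied to this success event, gives
\[
I\big(x;\Phi(x+\xi)\mid\Phi\big)\ge\tfrac58\cdot\tfrac H4-\log2 .
\]
Given $\Phi$, the covariance of $\Phi x$ is $1/\epsilon$ times that of the Gaussian
vector $\Phi\xi$. The mutual information is thus at most
$M\log(1+1/\epsilon)=M\Lambda$. Since $M\Lambda\ge6\log2$, we get
$\frac76M\Lambda\ge\frac5{32}H$, and so $M\Lambda\ge H/8$.

\subsection*{H. Proof of Theorem \ref{thm:mimo}}

Choose $c$ and $C$ so that $\epsilon:=s/M+\sigma^2\le1/12800$. Put
$p_{\tau i}=\sum_j|\langle a_i,a(\theta_{\tau j})\rangle|^2$, so that
$\sum_ip_{\tau i}\le s$. Write
\[
\langle\Phi_\tau a_i,y_\tau\rangle=\langle a_i,x_\tau\rangle+\delta_{\tau i}.
\]
The first term is $\mathcal{CN}(0,p_{\tau i})$. Given $x_\tau$, the second is
centered with variance $\|x_\tau\|^2/M+\sigma^2$. Thus
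$\E|\delta_{\tau i}|^2\le\epsilon$.

\emph{The list is long enough at each beam.} Fix a largest persistent set. Let
$n_i$ count its paths whose nearest beam is $i$, breaking ties arbitrarily, and
suppose $n_i\ge1$. In frame $\tau$, each of these paths is matched to a distinct
frequency within $1/(2N)$ of one of the beams $i-1,i,i+1$. That frequency
contributes at least $4/\pi^2$ to the corresponding $p_{\tau i'}$. So one of the
three beams has $p_{\tau i'}\ge4n_i/(3\pi^2)\ge n_i/8$.

With probability at least $7/8$ we have
$|\langle a_{i'},x_\tau\rangle|^2\ge p_{\tau i'}/8\ge n_i/64$. With probability at
least $7/8$ we have $|\delta_{\tau i'}|\le\sqrt{8\epsilon}\le1/40$. Hence
$V_{\tau i}\ge n_i/100$ with probability at least $3/4$. The frames are independent,
so Hoeffding's inequality gives $\hat n_i\ge n_i$ except with probability
$e^{-W/8}$.

\emph{The list is short in total.} Put
$\bar p_i=W^{-1}\sum_\tau\sum_{|l|\le1}p_{\tau,i+l}$, so that
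$\sum_i\bar p_i\le3s$. The average of $\E V_{\tau i}$ over $\tau$ is at most
$\bar p_i+3\epsilon$. By Markov's inequality, the expected number of frames with
$V_{\tau i}>4(\bar p_i+3\epsilon)$ is at most $W/4$. By Hoeffding's inequality,
except with probability $e^{-W/8}$,
\[
\hat n_i\le\lfloor400\bar p_i+1/2\rfloor\le800\bar p_i .
\]

\emph{Recovery.} With probability at least $1-2Ne^{-W/8}$, both conclusions hold for
all $i$. Then the list has at most $2400s=\bar s$ entries, and the persistent paths
have a one-to-one assignment with $\rho_j=1$. The current support therefore has cost
at most $b:=2402\,b_0$.

The prior is independent of the current pilots and noise. Also
$\Pr\{\|\mathbf e\|^2>2M\sigma^2\}\le(2/e)^M\le e^{-b}$ when $M\ge4b$. For $C$ large
enough, Theorem \ref{thm:noise} now gives $\|\hat x-x\|\le176\,C_1\sigma\sqrt{2b}$,
with an additional failure probability of at most $5e^{-b}\le e^{-b_0}$.

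\end{document}
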